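# On the posterior consistency of random means when the true distribution is discrete

Claude

*Autonomous unpublished manuscript*

Normalized random measures with independent increments (NRMI's) are commonly expected to be consistent whenever the data come from a discrete distribution. We determine how far this holds for homogeneous NRMI's with a non-atomic prior guess. Let $p_1\ge p_2\ge\cdots$ be the true masses and let $c=\limsup_k(\log k)\sum_{j>k}p_j$. All such priors with a nonincreasing Lévy density are consistent if and only if $c=0$. Among completely monotone Lévy densities, the largest asymptotic error in total variation is exactly the root $b\in[0,1]$ of $b-\log(1-b)=c$. It is attained along a subsequence of sample sizes, on which the posterior of every bounded mean concentrates at a weighted average of the true value and the prior guess. A nonincreasing Lévy density that exceeds a positive multiple of $\log\log\log(1/s)/(s\log(1/s))$ near zero gives consistency at every discrete distribution, and no lower bound of smaller order suffices.

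*Keywords:* Bayesian nonparametrics; completely monotone Lévy density; means of random probability measures; normalized random measures; posterior consistency; species sampling

## 1. Introduction

NRMI's, introduced by Regazzini, Lijoi and Prünster [12], are among the main alternatives to the Dirichlet process. James, Lijoi and Prünster described their posterior in [7] and studied the posterior distribution of their means in [8]. The last section of [8] considers data drawn from a fixed distribution $P_{\rm tr}$. It suggests, informally and with the normalized stable process as an illustration, that inconsistency belongs to non-atomic $P_{\rm tr}$, and that NRMI's are essentially consistent when $P_{\rm tr}$ is discrete. The discrete case is the relevant one when an NRMI models the observations directly, as in species sampling.

Several results support this view. The two-parameter Poisson–Dirichlet process is consistent at every discrete distribution; see [3, 6, 9] for its asymptotics. Jang, Lee and Lee [9] treat species sampling priors under conditions on their predictive probabilities. De Blasi, Lijoi and Prünster [2] treat Gibbs-type priors. Closest to our setting, Zhang and Hu [14] obtain consistency for NRMI's under monotonicity and boundedness assumptions on ratios of moments of the exponentially tilted Lévy measure.

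For general priors on a countable space, inconsistency goes back to Freedman [4]. Freedman and Diaconis [5] showed that mixtures of consistent priors can fail at long-tailed distributions, and our main construction adapts their mechanism. A recent example with continuous data is given by Linero [10]. These examples do not settle the question for NRMI's, whose jumps must come from a single Poisson process.

We show that the statement in [8] cannot be turned into an unconditional theorem, even for completely monotone Lévy densities. For homogeneous NRMI's with nonincreasing Lévy density, we find exactly the discrete distributions at which all of them are consistent. We also find the smallest order of a lower bound on the density that ensures consistency at all discrete distributions. For completely monotone densities, we compute the worst asymptotic error.

Section 2 fixes the notation and recalls the posterior. Section 3 states the results, Section 4 applies them to particular priors and distributions, and Section 5 discusses their limits. All proofs are in the Appendix.

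## 2. Preliminaries and notation

Let $\mathbb X$ be a Polish space and $P_0$ a non-atomic probability measure on it. By a *Lévy density* we mean a measurable $\rho:(0,\infty)\to[0,\infty)$ with $\int\min(s,1)\rho(s)\,ds<\infty$ and $\int\rho(s)\,ds=\infty$. Let $\tilde\mu$ be the completely random measure (CRM) whose jumps and locations form a Poisson process with intensity $\rho(s)\,ds\,P_0(dx)$. Its Laplace exponent is
$$\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)\,ds .$$
The homogeneous NRMI with Lévy density $\rho$ and prior guess $P_0$ is $\tilde P=\tilde\mu/\tilde\mu(\mathbb X)$. All NRMI's below are of this form. We write $\tilde P(g)=\int g\,d\tilde P$.

Suppose that $X_1,\dots,X_n$ has $K=K_n$ distinct values $X_1^*,\dots,X_K^*$, with multiplicities $n_1,\dots,n_K$. Put
$$\pi_r(u)=\int_0^\infty\frac{(us)^r}{r!}e^{-us}\rho(s)\,ds,\qquad r\ge1 .$$
By [7], Theorem 1, the posterior has the following description. A latent variable $U$ has law
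$$\frac1{Z_n}\,e^{-\psi(u)}\prod_{j=1}^K\pi_{n_j}(u)\,\frac{du}u, \tag{1}$$
where $Z_n$ is the normalizing constant. Given $U=u$,
$$\tilde\mu=\tilde\mu^{(u)}+\sum_{j=1}^KJ_j\delta_{X_j^*}. \tag{2}$$
The terms are independent, $\tilde\mu^{(u)}$ is a CRM with intensity $e^{-us}\rho(s)\,ds\,P_0(dx)$, and $J_j$ has density proportional to $s^{n_j}e^{-us}\rho(s)$. As is standard, we use this version of the posterior for every sample. We denote it by $\Pi_n$ and its expectation by $\mathbb E_n$.

The observations are i.i.d. from $P_{\rm tr}=\sum_jp_j\delta_{x_j}$, where the $x_j$ are distinct and $p_1\ge p_2\ge\cdots\ge0$. Let $d(P,Q)=\sup_A|P(A)-Q(A)|$.

**Definition 2.1.** *A Lévy density is consistent at $P_{\rm tr}$ if $\mathbb E_n\,d(\tilde P,P_{\rm tr})\to0$ almost surely.*

Since
$$d(\tilde P,P_{\rm tr})=\sum_j\big(p_j-\tilde P\{x_j\}\big)^+, \tag{3}$$
this is equivalent to asking that the posterior of $\tilde P(g)$ concentrate at $P_{\rm tr}(g)$, almost surely, for every bounded measurable $g$.

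Our examples fail in a specific way.

**Definition 2.2.** *A Lévy density has bias $b\in[0,1]$ along a subsequence at $P_{\rm tr}$ if there are deterministic sample sizes $N_i\to\infty$ such that, almost surely, for every bounded measurable $g$,*
$$\mathbb E_{N_i}\big|\tilde P(g)-(1-b)P_{\rm tr}(g)-bP_0(g)\big|\to0 .$$

Taking for $g$ the indicator of the set of atoms of $P_{\rm tr}$ shows that then $\limsup_n\mathbb E_n\,d(\tilde P,P_{\rm tr})\ge b$. If $b>0$, consistency also fails in the weak topology.

## 3. Posterior behaviour at discrete distributions

### 3.1. Conditions on the true distribution

Define
$$c(P_{\rm tr})=\limsup_{k\to\infty}\ (\log k)\sum_{j>k}p_j\ \in[0,\infty]. \tag{4}$$

**Theorem 3.1.** *For a discrete $P_{\rm tr}$, the following are equivalent:*

(i) *$c(P_{\rm tr})=0$;*

(ii) *every nonincreasing Lévy density is consistent at $P_{\rm tr}$;*

(iii) *every completely monotone Lévy density is consistent at $P_{\rm tr}$.*

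For completely monotone densities, the value of (4) gives the exact size of the possible error. The function
$$I(\varepsilon)=\varepsilon-\log(1-\varepsilon)$$
is an increasing bijection from $[0,1]$ onto $[0,\infty]$. Put $b(P_{\rm tr})=I^{-1}(c(P_{\rm tr}))$.

**Theorem 3.2.** (i) *For every discrete $P_{\rm tr}$ and every completely monotone Lévy density,*
$$\limsup_{n\to\infty}\mathbb E_n\,d(\tilde P,P_{\rm tr})\le b(P_{\rm tr})\qquad\text{almost surely.}$$

(ii) *For every discrete $P_{\rm tr}$, some completely monotone Lévy density has bias $b(P_{\rm tr})$ along a subsequence at $P_{\rm tr}$. For this density, equality holds in* (i).

(iii) *A single completely monotone Lévy density has the property in* (ii) *at all discrete $P_{\rm tr}$ for which the upper limit in* (4) *is a limit.*

*Remark 3.1.* The following informal account may help in reading the proof. The number $c(P_{\rm tr})$ equals $\limsup K_n\log n/n$. If $\rho$ has a large concentration of jumps at some very small scale, the posterior gains a factor of about $n^{K_n}$ by taking all observed atoms from that scale. Still smaller jumps can be arranged so that this choice forces a fraction $\varepsilon$ of the mass onto unobserved points. That costs $(1-\varepsilon)^n$ in likelihood and $e^{-\varepsilon n}$ in prior weight. Gain and cost balance when $I(\varepsilon)=c(P_{\rm tr})$.

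### 3.2. Conditions on the prior

We next ask which Lévy densities work for all discrete distributions at once. For large $y$, put
$$L(y)=\frac{\log\log\log y}{\log y}.$$

**Theorem 3.3.** (i) *A nonincreasing Lévy density with*
$$\liminf_{s\downarrow0}\frac{s\rho(s)}{L(1/s)}>0 \tag{5}$$
*is consistent at every discrete distribution.*

(ii) *Let $f\ge0$ satisfy $sf(s)/L(1/s)\to0$ as $s\downarrow0$. There are a completely monotone Lévy density $\rho$, with $\rho\ge f$ near zero, and a discrete $P_{\rm tr}$ at which $\rho$ has bias $1$ along a subsequence.*

Bias $1$ means that the posterior of every bounded mean returns to the prior guess. Finally, smoothness and positivity cannot replace monotonicity in Theorem 3.1.

**Theorem 3.4.** *If $P_{\rm tr}$ has finitely many atoms, every continuous, strictly positive Lévy density is consistent at $P_{\rm tr}$. If it has infinitely many, there is a strictly positive $C^\infty$ Lévy density for which $\limsup_n\mathbb E_n\,d(\tilde P,P_{\rm tr})=1$ almost surely.*

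## 4. Applications

### 4.1. Self-decomposable NRMI's

The total mass $\tilde\mu(\mathbb X)$ is self-decomposable when $s\rho(s)$ is nonincreasing. Then $\rho$ is nonincreasing and $s\rho(s)$ is bounded away from zero near the origin, so Theorem 3.3(i) applies.

**Corollary 4.1.** *If $s\rho(s)$ is nonincreasing, then $\rho$ is consistent at every discrete distribution.*

This covers the generalized gamma NRMI's studied in [8]. It also covers all generalized gamma convolutions [1], for which $s\rho(s)$ is completely monotone, and the stable-beta densities proportional to $s^{-1-\sigma}(1-s)^a\mathbb 1_{(0,1)}(s)$ with $0\le\sigma<1$ and $a\ge0$. No regular variation is required.

The results so far can be summarized as follows.

| Class of Lévy densities | Discrete distributions at which every member is consistent |
|---|---|
| smooth and strictly positive | those with finitely many atoms |
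| nonincreasing, or completely monotone | those with $c(P_{\rm tr})=0$ |
| $s\rho(s)$ nonincreasing | all |

### 4.2. Entropy and the prediction of new species

Since $p_j\le1/j$, we have $(\log k)\sum_{j>k}p_j\le\sum_{j>k}p_j\log(1/p_j)$. Finite entropy therefore implies $c(P_{\rm tr})=0$. The converse fails, as $p_j\asymp1/(j\log^2j\,\log\log j)$ shows.

If $p_j\sim c/(j\log^2j)$, then (4) is a limit and equals $c$. For $c=1$ the worst bias is about $0.433$. If $p_j\asymp1/(j\log^{3/2}j)$, it is $1$, however much of the mass is carried by the first atom.

The same constant governs the predicted probability of a new species, whose true value tends to zero.

**Corollary 4.2.** *Let $D_n$ be the posterior predictive probability that $X_{n+1}\notin\{X_1,\dots,X_n\}$. For every completely monotone Lévy density, $\limsup_nD_n\le b(P_{\rm tr})$ almost surely. Equality holds for the density of Theorem 3.2*(ii).

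## 5. Concluding remarks

Our examples are inconsistent along subsequences, and their Lévy densities change behaviour on very sparse scales. We do not know whether a nonincreasing Lévy density can keep the posterior away from a discrete $P_{\rm tr}$ for all large $n$. Condition (5) is optimal as a lower bound on the density, but we do not claim that it is necessary for an individual prior. The positive results concern homogeneous NRMI's only, and they give no rates of convergence.

## Appendix

Write $\hat P_n$ for the empirical measure. Then $d(\hat P_n,P_{\rm tr})\to0$ almost surely. Let $\xi_r$ be a gamma variable with shape $r$ and unit scale. Put
$$h(u)=\pi_1(u)=u\psi'(u).$$
Since $\sum_r\pi_r=\psi$, we have $h\le\psi$. Also $\psi(u)=o(u)$ as $u\to\infty$.

Under the posterior, define
$$G_0=U\tilde\mu^{(U)}(\mathbb X),\qquad G_j=UJ_j\ \ (j\ge1),\qquad S=\sum_{j=0}^KG_j,\qquad q_j=G_j/S .$$
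As $P_0$ is non-atomic, $q_j=\tilde P\{X_j^*\}$ for $j\ge1$, and $q_0$ is the mass of the unobserved points. For bounded $g$, the variable $u\tilde\mu^{(u)}(g)$ has mean $h(u)P_0(g)$ and variance $2\pi_2(u)P_0(g^2)$.

The law of $\tilde\mu^{(u)}$ is the prior law of $\tilde\mu$ weighted by $e^{\psi(u)-u\tilde\mu(\mathbb X)}$. Hence the joint law of $(U,\tilde\mu^{(U)},J_1,\dots,J_K)$ is proportional to
$$u^{n-1}e^{-u(m(\mathbb X)+\sum_js_j)}\,du\ \mathbb P(\tilde\mu\in dm)\prod_js_j^{n_j}\rho(s_j)\,ds_j .$$
It follows that $S$ has the law of $\xi_n$. Integrating out $u$ and using the multivariate Mecke formula gives the familiar identity (compare [11])
$$\mathbb E_n\,w(q_1,\dots,q_K)=\frac1{\Phi(\mathbf n)}\,\mathbb E\sum_{i_1,\dots,i_K\ \rm distinct}w(\tilde p_{i_1},\dots,\tilde p_{i_K})\prod_j\tilde p_{i_j}^{\,n_j} \tag{6}$$
for measurable $w\ge0$. Here the $\tilde p_i$ are the prior weights of $\tilde P$, and
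$$\Phi(\mathbf n)=\frac{Z_n\prod_jn_j!}{(n-1)!}$$
is the prior probability of a given partition with block sizes $\mathbf n=(n_1,\dots,n_K)$.

### Auxiliary estimates

**Lemma A.1.** *Let $\bar K_n$ be the expectation of $K_n$ under $P_{\rm tr}$. Then $\bar K_n=o(n)$ and, almost surely, $|K_n-\bar K_n|\le n^{2/3}$ for all large $n$. Moreover, $\limsup_n\bar K_n\log n/n=c(P_{\rm tr})$, and this is a limit whenever* (4) *is a limit.*

**Proof.** Put $R_k=\sum_{j>k}p_j$. We have $\bar K_n=\sum_j[1-(1-p_j)^n]$ and $p_j\le1/k$ for $j>k$, so
$$\Big(1-\frac n{2k}\Big)nR_k\le\bar K_n\le k+nR_k .$$
The upper bound with $k=\lceil n/\log^2n\rceil$ gives $\bar K_n=o(n)$ and $\limsup\bar K_n\log n/n\le c(P_{\rm tr})$. The lower bound with $n=\lceil k/\log k\rceil$ gives the reverse inequality. With $k=\lceil n\log n\rceil$ it gives the assertion about limits.

Changing one observation changes $K_n$ by at most one. The bounded differences inequality bounds the probability of $|K_n-\bar K_n|>n^{2/3}$ by $2\exp(-2n^{1/3})$, which is summable. □

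**Lemma A.2.** *The following hold for every Lévy density and every sample with $K<n$.*

(i) *For $1\le j\le K$ and $\delta>0$,*
$$\Pi_n\Big(\Big|q_j-\frac{n_j-1}{n-K}\Big|\ge\delta\Big)\le Z_n^{-1}n^Ke^{-2(n-K)\delta^2}.$$

(ii) *Let $u_0,H\ge0$ and $\phi=\psi-\psi(u_0)$. Suppose that $h\le H+\phi$ on $(u_0,\infty)$, as is always the case for $u_0=H=0$. Then, for measurable $w\ge0$,*
$$\int_{u_0}^\infty w\,e^{-\psi}h^K\,\frac{du}u\le e^{H-\psi(u_0)}\,n^K\sup_{u>u_0}w(u)e^{-(1-K/n)\phi(u)} .$$

**Proof.** (i) The sum of $\prod_l\tilde p_{i_l}$ over distinct indices is at most one. By (6), the probability is therefore at most the supremum, over the event in question, of
$$\frac{(n-1)!}{Z_n\prod_ln_l!}\prod_{l=1}^Kq_l^{n_l-1}\le\frac{n^K}{Z_n}\cdot\frac{(n-K)!}{\prod_l(n_l-1)!}\prod_{l=1}^Kq_l^{n_l-1}.$$
The factor following $n^K/Z_n$ is a multinomial probability. It is at most the probability that a binomial $(n-K,q_j)$ variable equals $n_j-1$, and Hoeffding's inequality applies.

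(ii) Use $h\,du/u=d\phi$ and
$$\int_0^\infty e^{-K\phi/n}(H+\phi)^{K-1}d\phi\le e^H(K-1)!\,(n/K)^K\le e^Hn^K. \qquad\square$$

**Lemma A.3.** *Let $\rho$ be nonincreasing. Then $\pi_r\le h$ for all $r\ge1$, and*
$$\mathbb E_n\big|d(\tilde P,\hat P_n)-q_0\big|\le3\sqrt{K/n}. \tag{7}$$
*Along any sequence of samples with $K=o(n)$, we have $Z_n\ge n^{-K}e^{-o(n)}$.*

**Proof.** The identity $\pi_r(u)=u^{-1}\mathbb E\rho(\xi_{r+1}/u)$ gives the first assertion.

Given $U=u$, the density of $G_j$ is proportional to that of $\xi_{n_j+1}$ times the nonincreasing function $\rho(\cdot/u)$. Thus $G_j$ is stochastically smaller than $\xi_{n_j+1}$, and $\mathbb E_n(G_j-n_j)^+\le\sqrt{n_j+2}\le\sqrt{3n_j}$. Now
$$0\le d(\tilde P,\hat P_n)-q_0=\sum_{j\ge1}\Big(q_j-\frac{n_j}n\Big)^+\le\Big|\frac Sn-1\Big|+\frac1n\sum_{j\ge1}(G_j-n_j)^+ .$$
Taking expectations and using $\sum_j\sqrt{n_j}\le\sqrt{nK}$ proves (7).

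Choose $a,s_0>0$ with $\rho\ge a$ on $(0,s_0]$, and put $u_n=4n/s_0$. For $r\le n$, Markov's inequality gives $\mathbb P(\xi_{r+1}\le4n)\ge1/2$. Hence $\pi_r\ge a/(2eu_n)$ on $[u_n,eu_n]$, and
$$Z_n\ge e^{-\psi(eu_n)}\big(a/(2eu_n)\big)^K\ge n^{-K}e^{-o(n)}. \qquad\square$$

By Bernstein's theorem, the completely monotone Lévy densities are the functions
$$\rho(s)=\int_0^\infty ye^{-ys}\,\Lambda(dy), \tag{8}$$
where $\Lambda$ is an infinite measure on $(0,\infty)$ with $\int(1+y)^{-1}\Lambda(dy)<\infty$. With $z=u/(u+y)$,
$$\psi(u)=\int z\,\Lambda(dy),\qquad\pi_r(u)=\int z^r(1-z)\,\Lambda(dy). \tag{9}$$

We may then adjoin latent variables $Y_1,\dots,Y_K$ to the posterior. Writing $z_j=u/(u+y_j)$, the law of $(U,Y_1,\dots,Y_K)$ is
$$\frac1{Z_n}\,e^{-\psi(u)}\,\frac{du}u\prod_{j=1}^Kz_j^{n_j}(1-z_j)\,\Lambda(dy_j). \tag{10}$$
Given these variables, the terms of (2) remain independent, and $G_j$ has the law of $z_j\xi_{n_j+1}$.

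Call $Z_n\Pi_n(A)$ the *weight* of an event $A$ concerning $(U,Y_1,\dots,Y_K)$. By (9) and (10),
$$\mathbb 1_A\prod_jz_j^{n_j-1}\le w(U)\quad\Longrightarrow\quad Z_n\Pi_n(A)\le\int_0^\infty w\,e^{-\psi}h^K\,\frac{du}u . \tag{11}$$

**Lemma A.4.** *Let $\rho$ be completely monotone, and define the random measure*
$$V=\frac1n\Big(h(U)P_0+\sum_{j=1}^Kz_j(n_j+1)\delta_{X_j^*}\Big).$$
*Then $\mathbb E_n|\tilde P(g)-V(g)|\le3/\sqrt n$ whenever $|g|\le1$. Along any sequence of samples with $K=o(n)$, we have $Z_n\ge e^{-o(n)}$.*

**Proof.** Given the latent variables, $U\tilde\mu(g)$ has mean $nV(g)$ and variance at most $2h(U)+n+K$. Since $\mathbb E_nh(U)=\mathbb E_nG_0\le\mathbb E_nS=n$, we get
$$\mathbb E_n|U\tilde\mu(g)-nV(g)|\le2\sqrt n.$$
Also $|\tilde P(g)-U\tilde\mu(g)/n|\le|S/n-1|$, whose expectation is at most $1/\sqrt n$. This proves the first assertion.

Choose $y_0$ with $a=\int_{(0,y_0]}y\,\Lambda(dy)>0$. By (9), $\pi_r(u)\ge a(u+y_0)^{-1}e^{-ry_0/u}$. Integrating over $[M,eM]$ gives
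$$Z_n\ge e^{-\psi(eM)}\Big(\frac a{eM+y_0}\Big)^Ke^{-ny_0/M}.$$
Thus $\liminf n^{-1}\log Z_n\ge-y_0/M$ for every $M>0$. □

### The construction

Fix a measure $\Lambda_0$ on $(0,\infty)$, possibly zero, with $\int(1+y)^{-1}\Lambda_0(dy)<\infty$. Let $\psi_0$ and $h_0(u)=u\psi_0'(u)$ be associated with it through (9), and assume that
$$h_0(u)\le(\log u)^{-2/3}\quad\text{for all large }u. \tag{12}$$
In particular, $h_0$ is bounded. For $\varepsilon\in(0,1)$, put
$$\beta=\frac{\varepsilon^2}{1-\varepsilon},\qquad\theta_n=\theta_n(\varepsilon)=\exp\big(e^{2(I(\varepsilon)+1)n}\big).$$

The next lemma adds two atoms to $\Lambda$ so as to produce bias close to $\varepsilon$ at one sample size. The measures $\Lambda_-$ and $\Lambda_+$ will hold the atoms added at earlier and later stages.

**Lemma A.5.** *For $\varepsilon\in(0,1)$ and $\gamma>0$, there is $\kappa=\kappa(\varepsilon,\gamma)>0$ with the following property. For every finite measure $\Lambda_-$ with finite support in $(0,\infty)$, there is $n_0$ such that the statement below holds for all $n\ge n_0$.*

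*Let $\Lambda_+$ be any infinite measure on $[\theta_n,\infty)$ with $\int y^{-1}\Lambda_+(dy)\le1/\theta_n$, and let*
$$\Lambda=\Lambda_0+\Lambda_-+\kappa n\,\delta_{\theta_n}+\beta n^2\delta_{n\theta_n}+\Lambda_+ .$$
*Then every sample of size $n$ with*
$$K\le\kappa n,\qquad K\log n\ge(1+\gamma)\big(nI(\varepsilon)+\psi_0(\theta_n)\big) \tag{13}$$
*satisfies $\mathbb E_n|\tilde P(g)-(1-\varepsilon)\hat P_n(g)-\varepsilon P_0(g)|\le\gamma$ for all measurable $g$ with $|g|\le1$.*

**Proof.** Write $I=I(\varepsilon)$, $\theta=\theta_n$ and $u=t\theta$.

*Choice of constants.* The function $F(t)=\beta t+\log(1+1/t)$ is strictly convex. Its minimum is at $t_*=(1-\varepsilon)/\varepsilon$, where
$$\beta t_*=\varepsilon,\qquad\frac{t_*}{1+t_*}=1-\varepsilon,\qquad F(t_*)=I .$$
The functions
$$F_n(t)=\frac{\beta t}{1+t/n}+\log(1+1/t)$$
converge to $F$ locally uniformly on $(0,\infty)$. They dominate both $\beta\min(t,n)/2$ and $\log(1+1/t)$.

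Put $\delta=\gamma/(8+8\beta)$. There is therefore $\eta$ with $0<\eta\le\min(1,\gamma I/2)$ such that, for large $n$,
$$F_n(t)\ge I+2\eta\qquad\text{whenever }|t-t_*|>\delta. \tag{14}$$
Choose $0<\kappa\le\min(1/2,\gamma/16)$ so small that
$$(1-\kappa)(I+2\eta)\ge I+\eta,\qquad\kappa+\kappa\log\frac e{\kappa\varepsilon}\le\frac\eta2 . \tag{15}$$
These choices do not involve $\Lambda_-$. The error terms below may depend on $\Lambda_-$, but they are uniform in $\Lambda_+$ and in the sample.

*Bounds on $\psi$ and $h$.* By (9),
$$\psi(u)=\psi_0(u)+\frac{\kappa nt}{1+t}+\frac{\beta nt}{1+t/n}+r(u), \tag{16}$$
where $r$ is nondecreasing and $0\le r(u)\le\|\Lambda_-\|+t$. Here $\|\Lambda_-\|$ is the total mass. Put
$$u_0=\theta/n^2,\qquad H=\sup h_0+\|\Lambda_-\|+\beta+2,\qquad\phi=\psi-\psi(u_0).$$
From $h\le h_0+(\psi-\psi_0)$ we obtain $h\le H$ on $(0,u_0]$ and $h\le H+\phi$ on $(u_0,\infty)$. For $u>u_0$, we also have
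$$\phi(u)\ge\frac{\beta nt}{1+t/n}-\beta. \tag{17}$$
Finally, $|\psi_0(t\theta)-\psi_0(\theta)|\le H|\log t|$, so $\psi(u_0)\ge\psi_0(\theta)-2H\log n$. With $B=n^Ke^{-\psi_0(\theta)}$, Lemma A.2(ii) becomes
$$\int_{u_0}^\infty w\,e^{-\psi}h^K\frac{du}u\le B\,e^{o(n)}\sup_{u>u_0}w(u)e^{-(1-K/n)\phi(u)}. \tag{18}$$

*The normalizing constant.* For $t\in[t_*,t_*e^{1/n}]$, formula (16) gives
$$\psi(u)\le\psi_0(\theta)+(\varepsilon+\kappa)n+O(1).$$
On the same interval, the atom at $\theta$ gives $\pi_{n_j}(u)\ge\kappa n(\varepsilon/e)(1-\varepsilon)^{n_j}$. By $K\le\kappa n$ and (15),
$$Z_n\ge B\,e^{-n(I+\eta/2)-o(n)}. \tag{19}$$

*Four negligible events.* We show that each of the following has weight at most $Be^{-n(I+\eta)+o(n)}$.

(a) *$U\le u_0$.* By (11) and $h\,du/u=d\psi$, the weight is at most
$$H^K=B\exp\{\psi_0(\theta)-K\log(n/H)\}.$$
For large $n$, (13) bounds this by $Be^{-(1+\gamma/2)nI}$.

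(b) *$U>n\theta$.* Here $\phi\ge\beta n^2/2-\beta$ by (17). Apply (11) and (18).

(c) *$u_0<U\le n\theta$ and some $Y_j<\theta$.* Put $h_<(u)=\int_{(0,\theta)}z(1-z)\Lambda(dy)$. For $u_0<u\le n\theta$ and large $n$, (12) and the definition of $\theta$ give
$$h_<(u)\le h_0(u)+\frac1u\int y\,\Lambda_-(dy)\le e^{-(I+1)n}.$$
On the same range, $h(u)\ge t/(1+t)^2\ge1/(4n^2)$. A union bound in (10) bounds the weight by the left side of (18) with $w=(Kh_</h)\mathbb 1_{(u_0,n\theta]}$. Since $w\le4n^3e^{-(I+1)n}$ and $\eta\le1$, the claim follows.

(d) *$U>u_0$, all $Y_j\ge\theta$, and $|U/\theta-t_*|>\delta$.* Here every $z_j$ is at most $t/(1+t)$. Thus (11) applies with $w=(t/(1+t))^{n-K}\mathbb 1\{|t-t_*|>\delta,\ u>u_0\}$. Wherever $w>0$, (17), (14) and (15) give
$$w\,e^{-(1-K/n)\phi}\le e^\beta e^{-(n-K)F_n(t)}\le e^\beta e^{-n(I+\eta)} .$$
Now use (18).

*Conclusion.* By (19), with posterior probability $1-o(1)$, all $Y_j\ge\theta$ and $|U/\theta-t_*|\le\delta$. On this event,
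$$z_j\le1-\varepsilon+\delta\quad\text{for all }j,\qquad h(U)/n\le\varepsilon+\beta\delta+\kappa+o(1),$$
the second bound coming from (16). Let $Q=(1-\varepsilon)\hat P_n+\varepsilon P_0$. Then
$$(V-Q)^+(\mathbb X)\le(1+\beta)\delta+2\kappa+o(1)\le\gamma/4+o(1).$$
For $|g|\le1$, we have $|V(g)-Q(g)|\le2(V-Q)^+(\mathbb X)+|1-V(\mathbb X)|$. Applying Lemma A.4 to $g$ and to the constant $1$ yields $\mathbb E_n|\tilde P(g)-Q(g)|\le\gamma/2+o(1)$. □

**Lemma A.6.** *Let $\mathcal N$ be an infinite set of positive integers. There is a Lévy density* (8) *with $\Lambda\ge\Lambda_0$ that has the following property. If $P_{\rm tr}$ is discrete, $b\in(0,1]$ and*
$$\liminf_{n\in\mathcal N}\frac{\bar K_n\log n}{nI(\varepsilon)+\psi_0(\theta_n(\varepsilon))}>1\qquad\text{for every }\varepsilon\in(0,b), \tag{20}$$
*then the density has bias $b$ along a subsequence at $P_{\rm tr}$.*

**Proof.** Let $(\varepsilon_i,\gamma_i)$ be a sequence of pairs of rationals in $(0,1)$ in which every such pair occurs infinitely often. We choose $N_1<N_2<\cdots$ in $\mathcal N$ inductively. Write $\vartheta_i=\theta_{N_i}(\varepsilon_i)$ and $\vartheta_0=1$. Let $\Delta_i$ be the sum of the two atoms in Lemma A.5 for $(\varepsilon,\gamma,n)=(\varepsilon_i,\gamma_i,N_i)$.

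Take $N_i$ so large that the lemma applies with $\Lambda_-=\sum_{l<i}\Delta_l$, that $\vartheta_i\ge\vartheta_{i-1}$, and that
$$\int y^{-1}\Delta_i(dy)\le2^{-i}/\vartheta_{i-1}.$$
This is possible because the integral is $O(N_i/\vartheta_i)$. Put $\Lambda=\Lambda_0+\sum_i\Delta_i$. This measure integrates $(1+y)^{-1}$, and it is infinite because each pair recurs. For each $i$, the measure $\sum_{l>i}\Delta_l$ is an admissible $\Lambda_+$. Hence the conclusion of Lemma A.5 holds for $\Lambda$ at every stage.

Assume (20) and fix $m\ge1$. Choose a positive rational $\varepsilon\in(b-1/m,b)$, and a rational $\gamma\in(0,1/m)$ such that the lower limit in (20) exceeds $1+\gamma$. All stages carrying the pair $(\varepsilon,\gamma)$ use the same $\kappa$, and $\bar K_n=o(n)$. At every sufficiently late such stage, with $n=N_i$, condition (13) therefore holds for all $K$ with $|K-\bar K_n|\le n^{2/3}$.

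Select one such stage for each $m$, in increasing order. This selection is deterministic. Lemmas A.1 and A.5, together with $d(\hat P_n,P_{\rm tr})\to0$, give the convergence in Definition 2.2. □

### Proofs of the main results

**Proof of Theorem 3.2.** (i) Write $b=b(P_{\rm tr})$. We may assume $b<1$. Take $b<\varepsilon<\varepsilon'<1$. Apply Lemma A.4 to the indicators of the observed set and of its complement. Both
$$q_0-\frac{h(U)}n\qquad\text{and}\qquad1-q_0-\frac1n\sum_jz_j(n_j+1)$$
tend to zero in posterior probability. Since $K=o(n)$ and $h\le\psi$, it follows that $\Pi_n(q_0\ge\varepsilon')\le\Pi_n(A)+o(1)$, where
$$A=\Big\{\psi(U)\ge\varepsilon n,\ \ \sum_j(n_j-1)z_j\le(1-\varepsilon)(n-K)\Big\}.$$

On $A$, the arithmetic–geometric mean inequality gives $\prod_jz_j^{n_j-1}\le(1-\varepsilon)^{n-K}$. By (11), Lemma A.2(ii) with $u_0=H=0$, and Lemma A.4,
$$\Pi_n(A)\le\exp\{K\log n-(n-K)I(\varepsilon)+o(n)\}.$$
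This tends to zero almost surely by Lemma A.1, because $I(\varepsilon)>c(P_{\rm tr})$. Hence $\limsup\mathbb E_nq_0\le b$, and (7) completes the proof.

(ii), (iii) When $c(P_{\rm tr})=0$, part (i) shows that every completely monotone Lévy density has the required property. Otherwise apply Lemma A.6 with $\Lambda_0=0$. For (ii), let $\mathcal N$ be a sequence along which $\bar K_n\log n/n\to c(P_{\rm tr})$. For (iii), let $\mathcal N$ consist of all positive integers. In both cases, Lemma A.1 shows that the left side of (20) is $c(P_{\rm tr})/I(\varepsilon)$. This exceeds $1$ for $\varepsilon<b(P_{\rm tr})$. □

**Proof of Theorem 3.1.** Suppose that $c(P_{\rm tr})=0$ and that $\rho$ is nonincreasing. By Lemma A.1, $K\log n=o(n)$ almost surely. By Lemma A.3, the bound in Lemma A.2(i) is at most
$$\exp\{2K\log n-2(n-K)\delta^2+o(n)\},$$
which tends to zero. For a fixed atom $x_l=X_j^*$, we have $(n_j-1)/(n-K)\to p_l$. Thus $\tilde P\{x_l\}\to p_l$ in posterior probability, and consistency follows from (3) by dominated convergence.

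This proves that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.2(ii). □

**Proof of Theorem 3.3.** (i) Fix a sequence of observations for which $K=o(n)$ and $d(\hat P_n,P_{\rm tr})\to0$. By (7), it suffices to show that $q_0\to0$ in posterior probability.

We first bound $U$. For $\eta>0$, Lemmas A.2(ii) and A.3 give
$$\Pi_n\big(\psi(U)\ge\eta n\log n\big)\le\exp\{[2K-(n-K)\eta]\log n+o(n)\}\to0 .$$
By (5), there is $a'>0$ such that, for large $u$,
$$\psi(u)\ge(1-e^{-1})\int_{1/u}^\infty\rho(s)\,ds\ge a'\log\log u\cdot\log\log\log u .$$
Consequently,
$$\Pi_n\big(\psi(U)\le n^2,\ \log U\le e^{\eta n}\big)\to1\qquad\text{for every }\eta>0. \tag{21}$$

Choose $a>0$ and $s_0\in(0,1)$ with $s\rho(s)\ge a/\log(1/s)$ on $(0,s_0]$. Small values of $U$ cause no difficulty, since
$$\mathbb E_n\big[G_0\mathbb 1\{U\le2n/s_0\}\big]\le\psi(2n/s_0)=o(n). \tag{22}$$

Now let $u>2n/s_0$. Fix $\delta\in(0,1)$ and an atom $x_l=X_j^*$, and write $r=n_j\sim np_l$. For large $n$, the event $1\le\xi_r\le2n$ has probability at least $1/2$. Hence
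$$\pi_r(u)=\frac1r\,\mathbb E\Big[\frac{\xi_r}u\,\rho\Big(\frac{\xi_r}u\Big)\Big]\ge\frac a{2n\log u}.$$
On the other hand, for large $r$,
$$\pi_r(u)\,\Pi_n\big(G_j\le(1-\delta)r\mid U=u\big)\le\psi(u)\sup_{0<x\le(1-\delta)r}\frac{x^re^{-x}}{r!\,(1-e^{-x})}\le\psi(u)e^{-\delta^2r/4}.$$
The last step uses $x/(1-e^{-x})\le1+x$ and the Poisson bound $x^ke^{-x}/k!\le\exp\{-(k-x)^2/(2k)\}$ for $x\le k=r-1$. Therefore
$$\Pi_n\big(G_j\le(1-\delta)r\mid U=u\big)\le\frac{2n}a\,\psi(u)(\log u)\,e^{-\delta^2r/4}.$$
Taking $\eta<\delta^2p_l/4$ in (21), we obtain
$$\Pi_n\big(G_j\le(1-\delta)n_j,\ U>2n/s_0\big)\to0 .$$

Apply this to finitely many atoms whose total mass exceeds $1-\delta$. Since $S/n\to1$ in posterior probability, $\Pi_n(q_0>3\delta,\ U>2n/s_0)\to0$. Together with (22), this proves (i).

(ii) Choose $y_0$ so large that, on $[y_0,\infty)$, the function $L$ is positive and decreasing and
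$$\lambda(y)=2e\,L(y)\sup_{0<s\le1/y}\frac{sf(s)}{L(1/s)}$$
is finite. Then $\lambda$ is nonincreasing and $\lambda=o(L)$. Let $\Lambda_0(dy)=\lambda(y)y^{-1}\mathbb 1\{y\ge y_0\}\,dy$. For every $\Lambda\ge\Lambda_0$ and $s\le1/(2y_0)$, the density (8) satisfies
$$\rho(s)\ge\int_{1/(2s)}^{1/s}e^{-ys}\lambda(y)\,dy\ge\frac{\lambda(1/s)}{2es}\ge f(s).$$

For large $u$,
$$h_0(u)=\int_{y_0}^\infty\frac{u\,\lambda(y)}{(u+y)^2}\,dy\le\frac{\lambda(y_0)}{\sqrt u}+\lambda(\sqrt u)=o(L(u)).$$
Thus (12) holds. Integrating $h_0(u)/u$ shows that
$$\omega_n=\frac1{\log n}+\sup_{u\ge\exp(e^n)}\frac{\psi_0(u)}{\log\log u\cdot\log\log\log u}\longrightarrow0 .$$
For each fixed $\varepsilon$, the denominator in (20) is $O(\omega_nn\log n)$.

Choose integers $m_1<m_2<\cdots$ with $\omega_{m_i}\le4^{-i}$. Let $P_{\rm tr}$ spread mass $2^{-i}$ uniformly over $m_i$ points, using disjoint sets of points for different $i$. Then
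$$\bar K_{m_i}\ge m_i\big(1-\exp(-2^{-i})\big)\ge2^{-i-1}m_i .$$
Along $\mathcal N=\{m_1,m_2,\dots\}$, the ratio in (20) tends to infinity for every $\varepsilon<1$. Lemma A.6 applies with $b=1$. □

**Proof of Theorem 3.4.** Suppose first that $P_{\rm tr}$ has finitely many atoms. For large $n$ and $u\in[n,en]$, each $\xi_{n_j+1}/u$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. Continuity and positivity of $\rho$ give $\pi_{n_j}(u)\ge a/n$ for some $a>0$. As $K$ is bounded, $Z_n\ge e^{-o(n)}$. Lemma A.2(i) and (3) give consistency.

For the second assertion, we begin with an approximation. Let $\rho'$ be nonnegative, smooth, nonzero and supported in $[a,a']\subset(0,\infty)$. Define $\Phi'(\mathbf n)$ as the expected sum in (6), with $w=1$, for the CRM with jump density $\rho'$. The sum is empty when there are no jumps. Then $\Phi'(\mathbf n)>0$. When there are at least $K$ jumps, each weight is at most $a'/(aK)$. Thus, with $\mathbf e_j$ the $j$th unit vector,
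$$\Phi'(\mathbf n+\mathbf e_j)/\Phi'(\mathbf n)\le a'/(aK). \tag{23}$$

Fix a smooth probability density $\varphi$ supported in $[1,2]$, and put $\varphi_M(s)=M^3\varphi(M^2s)$. Consider Lévy densities
$$\rho=\rho'+\varphi_M+\chi,\qquad\chi\ge0,\qquad\int s\chi(s)\,ds\le M^{-2}. \tag{24}$$
We claim that, if some $n_j\ge2$, then $\Phi(\mathbf n)\to\Phi'(\mathbf n)$ as $M\to\infty$, uniformly in $\chi$.

To see this, write $\tilde\mu=\tilde\mu'+\tilde\mu''$, where the independent terms have jump densities $\rho'$ and $\varphi_M+\chi$. We have $\mathbb E\tilde\mu''(\mathbb X)\le3/M$. So, on $\{\tilde\mu'\ne0\}$, all $n$ draws come from $\tilde\mu'$ with probability tending to one.

The largest jump of $\tilde\mu''$ has expectation at most $3M^{-2}$. Its total mass is at least $M^{-2}$ times a Poisson variable with mean $M$. So, on $\{\tilde\mu'=0\}$, the largest weight tends to zero in probability, and the probability of any tie tends to zero. This proves the claim.

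Now let $P_{\rm tr}$ have infinitely many atoms, so that $K_n\to\infty$ and $K_n/n\to0$ almost surely. Start with $\rho_1=\varphi$ and $M_0=1$. Given $\rho_i$, supported in $[a_i,a_i']\subset(0,\infty)$, choose $N_i\ge i$ such that
$$ia_i'/a_i\le K_{N_i}<N_i \tag{25}$$
with probability at least $1-2^{-i}$.

By (6), $\mathbb E_nq_j=\Phi(\mathbf n+\mathbf e_j)/\Phi(\mathbf n)$. There are finitely many $\mathbf n$ of total size $N_i$. By (23) and the claim, we can therefore choose $M_i\ge16M_{i-1}^2$ such that
$$\max_{j\ge1}\mathbb E_{N_i}q_j\le2/i$$
for every sample satisfying (25) and every density (24) with $\rho'=\rho_i$ and $M=M_i$.

Take a smooth $\chi_i\ge0$ that is positive on $\{i-1\le|\log s|\le i\}$, vanishes outside $\{i-2\le|\log s|\le i+1\}$, and has $\int s\chi_i(s)\,ds\le M_i^{-2}/4$. Put $\rho_{i+1}=\rho_i+\varphi_{M_i}+\chi_i$.

The limit $\rho$ is a locally finite sum on $(0,\infty)$, so it is smooth. It is strictly positive, with infinite mass and finite first moment. It has the form (24) at every stage, because
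$$\sum_{l\ge i}\frac1{4M_l^2}+\sum_{l>i}\frac2{M_l}\le M_i^{-2}.$$
By the Borel–Cantelli lemma, (25) holds almost surely for all large $i$. A fixed unobserved point receives no posterior mass, so $\mathbb E_{N_i}\tilde P\{x_l\}\le2/i$ for every $l$. By (3), $\mathbb E_{N_i}d(\tilde P,P_{\rm tr})\to1$. □

**Proof of Corollary 4.2.** We have $D_n=\mathbb E_nq_0$. By (7), this differs from $\mathbb E_n\,d(\tilde P,P_{\rm tr})$ by $o(1)$ almost surely, and Theorem 3.2 applies. □
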